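# How Often Must Synthetic Counterfactual Labels Widen a Prediction Interval? An Asymptotically Exact Harm–Gain Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic counterfactual labels can shorten prediction intervals that must cover with probability $1-\delta$ over the calibration data. Farzaneh, Zecchin and Simeone state that their method SP-CCI++ is also no wider than real-data calibration, with probability tending to one. We show that this statement fails even for error-free labels, and we determine how much of it any method can achieve. We consider all rules that widen a fixed quantile-regression interval, assuming atomless scores and a known propensity bounded away from zero. If the real-data baseline uses its whole error allowance, a valid rule that is no wider with probability tending to one is asymptotically equivalent to the baseline. If the rule may be wider with probability $\gamma$, we find the locally minimax limiting law of its over-coverage and construct a rule that attains it given an exact generator. As $\gamma\to0$, the best asymptotic gain is $\gamma^{1-\rho^2+o(1)}$, where $\rho^2>0$ is the fraction of calibration variance that the covariates can remove. For completely randomized experiments, we also prove a finite-sample bound that holds for every generator and whose exponent is the treated fraction.

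## 1 Introduction

### 1.1 Context and Motivation

Suppose that a hospital reports, for each untreated patient, an interval for the outcome that a rarely given therapy would have produced. The intervals are calibrated on the few treated patients. A generative model now becomes available that can impute treated outcomes for everyone else. The hospital has only one calibration set, so before switching methods it asks how likely the new intervals are to be wider than the old ones.

Farzaneh, Zecchin and Simeone [1] developed synthetic data-powered conformal counterfactual inference (SP-CCI) for this setting. It extends conformal counterfactual inference (CCI) [2] using prediction-powered inference [3, 4] and risk control [5, 6]. Their efficiency theorem [1, Theorem E.1] addresses the hospital's question. It states that a variant, SP-CCI++, is wider than real-data calibration with vanishing probability.

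This is much stronger than a comparison of variances. The width of a Wald confidence interval depends on an estimated variance, whereas the width of a prediction interval depends on a point estimate of a quantile. Correcting that estimate sometimes moves it upward. We call the resulting widening *harm*, and we ask how much can be gained when harm must be rare.

**Scope:** As in [1], the quantile regressors are fixed, the propensity is known, and calibration selects one widening parameter. Our lower bounds apply to every way of selecting it. They do not apply to methods that change the shape of the interval.

**Coverage guarantee:** We use the high-probability guarantee of [1], which must hold whatever the quality of the generator. The lower bounds on width hold even when the generator happens to be correct.

### 1.2 Further Related Work and Main Contributions

The closest earlier method is GESPI [7]. It is never wider than its baseline and pays for this with a relaxed error level. Its authors also show that some relaxation is needed. Park et al. [8] prove a no-worse guarantee for leading-order sample complexity, and Wang et al. [9] identify the best variance reduction that moment restrictions on unlabeled covariates give in conformal calibration. To our knowledge, the best gain at a given probability of harm has not been determined. Appendix A discusses other work.

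Under the assumptions of Sec. 2, our contributions are the following.

- **Counterexample:** In a randomized experiment, SP-CCI++ is asymptotically wider than its real-data counterpart at least half of the time (Proposition 3.1).
- **Methodology:** We construct a rule that controls both the probability of under-coverage and the probability of harm in large samples, uniformly over generators (Theorem 4.1).
- **Theory:** With an exact generator, this rule is locally minimax for every upper tail probability of the over-coverage at once (Theorem 4.2). We also give a finite-sample bound for completely randomized experiments (Theorem 4.3).
- **Consequences:** A small budget $b$ of harm or extra error buys an asymptotic gain of $b^{1-\rho^2+o(1)}$ and no more, when $\rho>0$. The GESPI wrapper gains $O(b)$. We also solve the regime $\delta\to0$ considered in [1] (Sec. 5).

## 2 Problem Definition

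The units $(X_i,T_i,Y_i(0),Y_i(1))$, $i=1,\dots,n$, are i.i.d., and we observe $(X_i,T_i,Y_i(T_i))$. Treatment is independent of the potential outcomes given $X$. The propensity $e(x)=\Pr(T=1\mid X=x)$ is fixed and known, with $0<e_{\min}\le e(x)<1$. Write $w_i=T_i/e(X_i)$.

A *generator* is a fixed conditional law $\hat P_{Y(1)\mid X}$. It supplies labels $\hat Y_i$ that are independent of everything else given $X_i$. It is *exact* if it equals $P_{Y(1)\mid X}$.

Given fixed quantile regressors, define
$$
\Gamma_\eta(x)=[\hat q_{\rm lo}(x)-\eta,\ \hat q_{\rm hi}(x)+\eta],\qquad
S=\max\{\hat q_{\rm lo}(X)-Y(1),\ Y(1)-\hat q_{\rm hi}(X)\}.
$$
The miscoverage is $L_\eta=\Pr(S>\eta)$. It refers to the whole population, as do the importance weights of [1]. An *instance* $P$ consists of a generator and a law for the units under which $S$ has no atoms. Atoms can be removed by adding independent nonnegative jitter to the scores.

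Fix a target miscoverage $\alpha\in(0,1)$. Let $q$ be the smallest $\eta$ with $L_\eta=\alpha$, and put $B=\mathbf 1\{S>q\}$ and $p(X)=\mathbb E[B\mid X]$. Define $v>0$ and $\rho\ge0$ by
$$
v^2=\mathbb E\frac{(B-\alpha)^2}{e(X)},\qquad
\rho^2=\frac1{v^2}\,\mathbb E\Big[\Big(\frac1{e(X)}-1\Big)(p(X)-\alpha)^2\Big]. \tag{1}
$$
Jensen's inequality gives $\rho^2\le1-e_{\min}$. The variance of real-data calibration is $v^2$, and $(1-\rho^2)v^2$ is the semiparametric efficiency bound [10, 11]. If $e\equiv\pi$ and $Y(1)$ is a function of $X$, then $1-\rho^2=\pi$.

We measure an interval by its normalized over-coverage, or *excess*,
$$
\mathcal E(\eta)=\sqrt n\,(\alpha-L_\eta)/v .
$$
This is nondecreasing in $\eta$, and it is computed under the instance that generates the data. If $S$ has a continuous density $f$ with $f(q)>0$, a bounded excess corresponds to an additional width of $2v\,\mathcal E/(f(q)\sqrt n)+o(n^{-1/2})$ over the oracle interval $\Gamma_q$.

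A *rule* $\hat\eta\in[-\infty,\infty]$ is any measurable function of the observed data, the generator and an independent random seed. Given a baseline rule $\hat\eta_0$, we call $\Pr(L_{\hat\eta}>\alpha)$ the *outage* probability and $\Pr(\hat\eta>\hat\eta_0)$ the *harm* probability. For $\delta\in(0,1)$ and $\gamma\in[0,1)$, a sequence of rules is **$(\delta,\gamma)$-safe** if
$$
\limsup_n\sup_P\Pr(L_{\hat\eta}>\alpha)\le\delta
\qquad\text{and}\qquad
\limsup_n\sup_P\Pr(\hat\eta>\hat\eta_0)\le\gamma . \tag{2}
$$
It is *valid* if the first condition holds. We seek the safe rule that minimizes $\Pr(\mathcal E(\hat\eta)>t)$ for $t>0$. A negative excess is an outage and earns no credit.

## 3 Background: Calibration With and Without Synthetic Labels

**Real-data calibration.** The weighted quantile with margin $a$ is
$$
\eta_n(a)=\inf\Big\{\eta\in\mathbb R:\ \frac1{\sqrt n}\sum_{i=1}^n w_i(\mathbf 1\{S_i>\eta\}-\alpha)\le-a\Big\},\qquad\inf\emptyset=\infty .
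$$
It involves only treated units. A *baseline* is any real-data rule such that, for a constant $z$ and uniformly over instances,
$$
\mathcal E(\hat\eta_0)=G_n+z+o_P(1),\qquad G_n=\frac1{v\sqrt n}\sum_{i=1}^n w_i(B_i-\alpha). \tag{3}
$$
Its outage probability tends to $\delta_0=\Phi(-z)$, where $\Phi$ is the standard normal distribution function. We assume $\delta_0\le\delta$ and call the baseline *tight* if $\delta_0=\delta$. The *budget* is
$$
b=\gamma+\delta-\delta_0 .
$$

By Lemma B.1, $\eta_n(a_n)$ is a baseline whenever $a_n-zv\to0$ in probability, uniformly over instances. With constant propensity, this includes the classical order-statistic tolerance limit [12, 13], which is tight. It also includes the real-data Hoeffding rule of [1], apart from its truncation at zero. That rule has $z^2=\log(1/\delta)/(2\alpha(1-\alpha))$ and is not tight.

**SP-CCI++.** Take constant propensity, so that all weights in [1] equal one. Suppose there are $n_1$ treated units and $Rn_1$ controls, for a fixed integer $R\ge1$. Let $\hat L_\eta$ be the fraction of real treated labels outside $\Gamma_\eta$. Let $D_\eta$ be the fraction of synthetic labels outside $\Gamma_\eta$ among the controls, minus the same fraction among the treated.

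With $\ell=\log(1/\delta)$ and a fixed prior $\nu$ on a finite subset of $[0,1]$, SP-CCI++ computes
$$
E(\eta)=\sum_\lambda\nu(\lambda)\exp\Big\{\sqrt{8\ell n_1}\,(\alpha-\hat L_\eta-\lambda D_\eta)-\ell\Big\}
$$
and returns $\hat\eta^{++}=\min\{\eta\ge0:E(\eta')\ge1/\delta\text{ for all }\eta'>\eta\}$. Its real-data counterpart $\hat\eta(0)$ uses $\lambda=0$ alone. Theorem E.1 of [1] states that $\Pr(\hat\eta^{++}\le\hat\eta(0))\to1$ as $n_1\to\infty$ and $\delta\to0$.

**Proposition 3.1.** *In this setting, let $0<\nu(0)<1$. Suppose that $q>0$, that $L$ is strictly decreasing near $q$, and that the miscoverage $\tilde L_\eta$ of the synthetic labels is continuous at $q$, with $0<\tilde L_q<1$. If $n_1\to\infty$ with $\delta\le1/2$ and $\log(1/\delta)=o(n_1)$, then*
$$
\liminf\Pr\big(\hat\eta^{++}>\hat\eta(0)\big)\ge1/2 .
$$

For example, take $\hat q_{\rm lo}=\hat q_{\rm hi}=0$ and $\hat Y=Y(1)=X\sim N(0,1)$, so that every synthetic label is correct. All proofs are in Appendix B.

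## 4 Optimal Calibration under a Harm Constraint

### 4.1 The Limiting Trade-off

Let $Z$ and $W$ be independent standard normal variables. For $r\in(-1,1)$, put $\sigma=\sqrt{1-r^2}$ and $\omega=\Phi^{-1}(\gamma)$, and define
$$
U_0=\sigma Z+rW+z,\qquad U_1=\sigma Z+c,\qquad
U^*=\begin{cases}U_1,&W<\omega,\\ \min\{U_0,U_1\},&W\ge\omega .\end{cases} \tag{4}
$$
For $b>0$, the constant $c=c(r)$ is the unique solution of $\Pr(U^*<0)=\delta$ (Lemma B.2). For $b=0$, set $U^*=U_0$. Write
$$
F_r^{\delta,\gamma}(t)=\Pr(U^*>t).
$$

Here $U_0$ is the excess of the baseline, $W$ is the observable imbalance of the treated sample, and $U_1$ is the excess after correcting for that imbalance.

To see why (4) works, take $r>0$. When $W$ is very negative, the baseline is almost certain to under-cover. Widening there removes nearly one unit of outage probability per unit of harm probability. The saving is spent when $W$ is very positive, where the baseline is far too wide. Shortening there creates a new outage only if $Z$ is also extreme, so a small budget pays for a much more frequent improvement.

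### 4.2 Constructing the Intervals

Fix a feature $g(x,\hat y)\in[-1,1]$ before seeing the calibration data, and write $g_i=g(X_i,\hat Y_i)$. One example is the indicator that the synthetic label falls outside a preliminary interval, minus $\alpha$. If no unit is treated, return the baseline. Otherwise proceed as follows.

**1. Estimate the variance.** Put $\hat B_i=\mathbf 1\{S_i>\eta_n(0)\}$ and $\hat v^2=n^{-1}\sum_iw_i^2(\hat B_i-\alpha)^2$.

**2. Measure the imbalance.** Let $\kappa=n^{-1/8}$ and draw an independent $\xi\sim N(0,1)$. Compute
$$
\hat\tau^2=\frac1n\sum_i\Big(\frac1{e(X_i)}-1\Big)g_i^2+\kappa^2,\qquad
W_n=\frac1{\hat\tau}\Big(\frac1{\sqrt n}\sum_i(w_i-1)g_i+\kappa\xi\Big),
$$
$$
\hat r=\frac1{n\hat v\hat\tau}\sum_iw_i(w_i-1)(\hat B_i-\alpha)g_i ,
$$
and clip $\hat r$ to $[-\sqrt{1-e_{\min}},\sqrt{1-e_{\min}}]$. The added noise keeps $W_n$ approximately normal even for degenerate features.

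**3. Select the widening parameter.** Compute $\hat\eta_1=\eta_n\big(\hat v\,\{c(\hat r)-\hat rW_n\}\big)$ and return
$$
\hat\eta^*=\begin{cases}\hat\eta_1,&W_n<\omega,\\ \min\{\hat\eta_0,\hat\eta_1\},&W_n\ge\omega .\end{cases} \tag{5}
$$

The quality of the feature is measured by
$$
r_n=\frac{\mathbb E[(1/e-1)(B-\alpha)g]}{v\,\tau_n},\qquad\tau_n^2=\mathbb E[(1/e-1)g^2]+\kappa^2 .
$$
Conditioning on $X$ and applying Cauchy–Schwarz gives $|r_n|\le\rho$. For $g=p-\alpha$, we have $r_n\to\rho$.

### 4.3 Theoretical Guarantees

**Theorem 4.1 (Achievability).** *Let the baseline satisfy (3), with $\delta_0\le\delta$ and $b>0$. The rule (5) is $(\delta,\gamma)$-safe, uniformly in $g$, and*
$$
\sup_{P,g,t}\Big|\Pr\big(\mathcal E(\hat\eta^*)>t\big)-F^{\delta,\gamma}_{r_n}(t)\Big|\to0. \tag{6}
$$
*After suitable vanishing adjustments to $c$ and $\omega$, (6) still holds, and the outage and harm probabilities are at most $\delta$ and $\gamma$ for all $n\ge N$. The threshold $N$ does not depend on $P$ or $g$.*

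We do not give explicit values for $N$ or the adjustments. For $\gamma=0$, the rule is never wider than the baseline. With constant propensity it therefore provides the guarantee sought in [1] against the Hoeffding baseline, for which $\delta_0<\delta$.

**Theorem 4.2 (Lower bound).** *Let the baseline satisfy (3), with $\delta_0\le\delta$. Fix an instance $P$, whose generator may be exact, and let $\rho$ be given by (1).*

*(a) There are instances $P_{n,h}$ with the same generator, within total variation $O(|h|/\sqrt n)$ of $P$ on the observed variables of one unit, such that every $(\delta,\gamma)$-safe rule satisfies*
$$
\lim_{J\to\infty}\liminf_{n\to\infty}\sup_{|h|\le J}P_{n,h}\big(\mathcal E(\hat\eta)>t\big)\ge F_\rho^{\delta,\gamma}(t)\qquad\text{for all }t>0.
$$

*(b) If $\delta+\gamma<1$, every $(\delta,\gamma)$-safe rule satisfies, at $P$ itself,*
$$
\liminf_{n\to\infty}P\big(\mathcal E(\hat\eta)>t\big)\ge F_\rho^{\delta+\gamma,0}(t)\qquad\text{for all }t>0.
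$$

*(c) If the baseline is tight and a valid rule has $P(\hat\eta>\hat\eta_0)\to0$ at this one instance, then $\mathcal E(\hat\eta)-\mathcal E(\hat\eta_0)\to0$ in $P$-probability.*

For $b>0$, the rule (5) with $g=p-\alpha$ attains (a) for all $t>0$ at once. It also attains (b) when $\gamma=0$. For $b=0$, the baseline attains both.

An exact generator supplies the required feature. Let $\tilde q=\eta_m(0)$ be computed on an independent pilot sample of size $m\to\infty$. Let $g(x)+\alpha$ be the generator's probability of falling outside $\Gamma_{\tilde q}(x)$. Given the pilot, $\mathbb E|g-(p-\alpha)|=|L_{\tilde q}-\alpha|$, so $r_n\to\rho$ in probability. Theorem 4.2 remains true for rules that use such a pilot with $m=o(n)$.

The next bound involves no asymptotics. Write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws.

**Theorem 4.3 (Finite samples).** *Suppose that $n_1=\pi n$ of the $n$ units are treated, chosen independently of their covariates and outcomes, with $0<\pi<1$. Let $\alpha\le1/2$ and $1\le k\le\alpha n_1$. Let $\hat\eta_0$ be the $k$-th largest treated score, whose outage probability is $\delta_0=\Pr(\mathrm{Bin}(n_1,\alpha)<k)$.*

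*Suppose that a rule has outage probability at most $\delta$ and harm probability at most $\gamma$ at every instance, with $b=\gamma+\delta-\delta_0<1$. Then, at every instance and for every $u\in(0,\alpha]$,*
$$
\Pr\big(L_{\hat\eta_0}\le u<L_{\hat\eta}\big)\le
\exp\Big\{-\Big(\sqrt{\pi\log(1/b)}-\sqrt{n_1\,\mathrm{kl}(\alpha,k/n_1)}\Big)_+^2\Big\}. \tag{7}
$$
*For $b=0$, the right side is read as zero.*

The event in (7) is that the baseline reaches coverage $1-u$ and the new rule stops short of it. If $\delta_0\to\Phi(-z)$ as $n_1$ grows, then $n_1\mathrm{kl}(\alpha,k/n_1)\to z^2/2$, and the bound is $b^{\pi+o(1)}$ as $b\to0$. Thus no generator can make this event likely once $\log(1/b)$ is large compared with the imbalance $n/n_1$.

## 5 Consequences

Throughout this section, fix an instance with $\rho>0$ and put $r=\rho$ in (4).

### 5.1 The Value of a Small Budget

Define the asymptotic mean excess of a rule as $\int_0^\infty\liminf_nP(\mathcal E(\hat\eta)>t)\,dt$. Its *gain* is the asymptotic mean excess of the baseline minus its own.

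**Corollary 5.1.** *Fix $z$. As $b\downarrow0$, the largest gain of a $(\delta,\gamma)$-safe rule at $P$ is $b^{1-\rho^2+o(1)}$, however $b$ is divided between $\gamma$ and $\delta-\delta_0$.*

For constant propensity $\pi$ and outcomes determined by $X$, the exponent is $\pi$, as in Theorem 4.3.

For comparison, apply GESPI to a family of baselines, with the outage probability as its error rate. Its output is never below the baseline at the relaxed level $\delta$ [7, Theorem 3.4]. Its gain is therefore at most $z-\Phi^{-1}(1-\delta)=O(b)$. Under the same constraints, (5) gains more by a factor of at least $b^{-\rho^2+o(1)}$. The improvement uses the real covariates of the controls, which GESPI does not require.

### 5.2 The Harm Needed for Full Efficiency

With a tight baseline and no constraint on harm, the optimal limiting excess is $\sigma(Z+z)$.

**Corollary 5.2.** *Let the baseline be tight.*

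*(a) The optimal excess $U^*$ equals $\sigma(Z+z)$ if $\gamma\ge\gamma_{\rm eff}:=\Phi(-z(1-\sigma)/\rho)$. Otherwise, its upper tail is strictly larger at every $t>0$.*

*(b) Let $\delta\to0$ and $\gamma=\delta^a$ for a fixed $a>0$, and put $\bar a=\max\{a,\rho^2\}$. Then*
$$
\frac{\mathbb E(U^*)_+}{\mathbb E(U_0)_+}\longrightarrow
\min\Big\{1,\ \sqrt{(1-\rho^2)\bar a+(1-\rho\sqrt{\bar a})_+^2}\Big\}.
$$

For $\delta=0.1$ and $\rho^2=3/4$, part (a) gives $\gamma_{\rm eff}\approx0.23$.

Part (b) describes the regime of [1], with $n\to\infty$ first and in the locally minimax sense. The harm probability can then vanish while the full first-order gain is kept, but its exponent cannot exceed $\rho^2$. No first-order gain remains once $a\ge4\rho^2$ if $\rho^2\le1/2$, or once $a\ge1/(1-\rho^2)$ if $\rho^2\ge1/2$.

## 6 Conclusion and Future Work

Against a tight baseline, synthetic counterfactual labels give an asymptotic gain only if they sometimes widen the interval. We have found the locally minimax trade-off and a rule that attains it with an exact generator. When the covariates remove most of the calibration variance, the gain decays very slowly as the harm probability is reduced.

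Three questions remain open: explicit finite-sample constants for (5), the trade-off when the propensity approaches zero, and the trade-off for methods that also reshape the interval.

## Appendix A: Further Related Work

**No-worse guarantees:** PPI++ [4] and moment calibration [9] compare asymptotic variances. With constant propensity, $\rho^2$ is the relative variance reduction found in [9]. Mani et al. [14] show that power tuning can increase the variance in small samples. The obstruction studied here persists in large samples and with correct labels. Proposition 3.1 does not contradict the sample-complexity theorem of [8].

**Lower bounds and combined intervals:** References [15, 16] give minimax lower bounds for threshold calibration under covariate shift, without a constraint relative to a baseline. Tan and Zrnic [17] combine real and synthetic intervals by a union bound. The rule (5) instead uses the joint law of two thresholds and recovers error allowance by widening selectively.

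**Techniques:** Optimizing subject to a limit on the loss relative to a standard procedure goes back at least to Hodges and Lehmann [18]. Our proofs use the standard least favorable submodel for missing outcomes [10, 11], Le Cam's theory [20], and Neyman–Pearson and Hunt–Stein arguments [19]. The first Hölder step in the proof of Theorem 4.3 is the usual Rényi change of measure, as in [21].

## Appendix B: Proofs

We prove uniform statements by arguing along an arbitrary sequence of instances. Note that $\alpha(1-\alpha)\le v^2\le\alpha(1-\alpha)/e_{\min}$. The standard normal density is denoted by $\phi$.

### B.1 Two Preliminary Lemmas

**Lemma B.1.** *Along any sequence of instances, if $a_n=O_P(1)$, then $\mathcal E(\eta_n(a_n))=G_n+a_n/v+o_P(1)$. The margin $a_n$ may depend on the data.*

*Proof.* Fix $t\in\mathbb R$. For large $n$, continuity of $L$ gives a point $q_t$ with $\mathcal E(q_t)=t$. Write
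$$
\frac1{v\sqrt n}\sum_iw_i(\mathbf 1\{S_i>q_t\}-\alpha)=G_n-t+R_n(t).
$$
The remainder has mean zero and variance at most $|t|/(ve_{\min}\sqrt n)$.

By monotonicity and right continuity, $\eta_n(a_n)\le q_t$ holds exactly when $G_n+a_n/v+R_n(t)\le t$. In that case the excess is at most $t$, and otherwise it is at least $t$. Since $G_n+a_n/v$ is bounded in probability, applying this on a sufficiently long and fine finite grid of values $t$ proves the claim. ∎

**Lemma B.2.** *If $\delta_0\le\delta$ and $b>0$, then $c(r)$ exists, is unique, and is continuous on $(-1,1)$.*

*Proof.* Write $U^*=\sigma Z+m_c(W)$, where $m_c(y)=c$ for $y<\omega$ and $m_c(y)=\min\{c,z+ry\}$ otherwise. The function
$$
O(r,c)=\Pr(U^*<0)=\mathbb E\,\Phi(-m_c(W)/\sigma)
$$
is jointly continuous and nonincreasing in $c$. It tends to $1$ as $c\to-\infty$. As $c\to\infty$, it tends to $\Pr(W\ge\omega,U_0<0)$, which is below $\delta$ because $b>0$. Hence a root exists.

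If $c<c'$ were both roots, then $m_c(W)=m_{c'}(W)$ almost surely. This forces $\gamma=0$ and $z+rW\le c$ almost surely, so $O(r,c)=\delta_0<\delta$, a contradiction. Continuity of the root follows from uniqueness, monotonicity and joint continuity. ∎

### B.2 Proof of Proposition 3.1

The threshold $\hat\eta(0)$ is the smallest $\eta\ge0$ with $\hat L_\eta\le\alpha-\sqrt{\ell/(2n_1)}$. It converges in probability to $q>0$. The jumps of $\hat L$ have size $1/n_1$, so with probability tending to one,
$$
\alpha-\hat L_{\hat\eta(0)}\le\sqrt{\ell/(2n_1)}+1/n_1 .
$$
Fix $\zeta>0$. If also $\sqrt{n_1}D_{\hat\eta(0)}>\zeta$, then $\ell\ge\log2$ gives
$$
\delta\,E(\hat\eta(0))\le e^{\sqrt{8\ell/n_1}}\sum_\lambda\nu(\lambda)e^{-\lambda\zeta\sqrt{8\log2}} .
$$
The first factor tends to one, and the sum is a constant below one. Thus $E(\hat\eta(0))<1/\delta$ for large $n_1$. Since $E$ is a right-continuous step function, $\hat\eta^{++}>\hat\eta(0)$.

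Apply Donsker's theorem to the synthetic scores in the two arms. Since $\tilde L$ is continuous at $q$,
$$
\sqrt{n_1}D_{\hat\eta(0)}\Rightarrow N\big(0,(1+1/R)\tilde L_q(1-\tilde L_q)\big).
$$
The variance is positive, so letting $\zeta\downarrow0$ completes the proof. ∎

### B.3 Proof of Theorem 4.1

Take any sequence of instances and features. By passing to subsequences, we may assume that $r_n\to r$ and that $\kappa/\tau_n$ converges.

*Estimated quantities.* Some unit is treated with probability tending to one. On that event, $|\sum_iw_i(\hat B_i-\alpha)|\le1/e_{\min}$, because the scores have no ties. The differences $\hat B_i-B_i$ all have the same sign, so
$$
\frac1n\sum_iw_i|\hat B_i-B_i|\le\frac{v|G_n|}{\sqrt n}+\frac1{ne_{\min}}=O_P(n^{-1/2}).
$$
Also, $\mathbb E[w^2\mid X]=1/e$ and $\mathbb E[w(w-1)\mid X]=\mathbb E[(w-1)^2\mid X]=1/e-1$. By Chebyshev's inequality, the averages defining $\hat v^2$, $\hat\tau^2$ and the numerator of $\hat r$ are within $O_P(n^{-1/2})$ of their population values. Since $\tau_n^2\ge n^{-1/4}$, we obtain $\hat v/v\to1$, $\hat\tau/\tau_n\to1$ and $\hat r\to r$ in probability.

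*Limit law.* The vector $(G_n,\hat\tau W_n/\tau_n)$ has unit variances and covariance $r_n$. It is the sum of a Gaussian term and independent centered terms bounded by $O(n^{-3/8})$. Lindeberg's theorem gives $(G_n,W_n)\Rightarrow(\sigma Z+rW,W)$. By (3) and Lemmas B.1 and B.2,
$$
\big(\mathcal E(\hat\eta_0),\mathcal E(\hat\eta_1),W_n\big)\Rightarrow(U_0,U_1,W).
$$
As $\mathcal E$ is monotone and $\Pr(W=\omega)=0$, it follows that $\mathcal E(\hat\eta^*)\Rightarrow U^*$.

The law of $U^*$ is atomless and weakly continuous in $r$. This gives (6) and shows that the outage probability tends to $\delta$. The harm probability is at most $\Pr(W_n<\omega)$, which tends to $\gamma$.

*Exact control for large $n$.* Fix $\zeta>0$. By Lemma B.2 and compactness,
$$
\max_{r^2\le1-e_{\min}}O(r,c(r)+\zeta)<\delta .
$$
Lowering $\omega$ by $\zeta'$ changes $O$ by at most $\zeta'$, so the inequality persists for some $\zeta'\in(0,\zeta]$.

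Run the rule with $c+\zeta$ and $\omega-\zeta'$. By the argument above, its worst-case outage probability is eventually below $\delta$. Its worst-case harm probability is eventually below $\gamma$ if $\gamma>0$, and is zero if $\gamma=0$. Both bounds therefore hold for all $n\ge N(\zeta)$. Finally, let $\zeta_n\downarrow0$ slowly enough that $n\ge N(\zeta_n)$ for all large $n$. Vanishing adjustments do not change the limit law. ∎

### B.4 Proof of Theorem 4.2

Put $\sigma^2=1-\rho^2$. The coupling of $Y(0)$ and $Y(1)$ affects neither the data nor $L$, so we take them to be independent given $X$.

*Step 1: local alternatives.* Decompose
$$
w(B-\alpha)=\psi+(w-1)(p-\alpha),\qquad\psi=p-\alpha+w(B-p).
$$
The two terms are uncorrelated. The second has variance $\rho^2v^2$, and
$$
\mathbb E\psi^2=\operatorname{Var}(p)+\mathbb E[p(1-p)/e]=\sigma^2v^2 .
$$
Thus $G_n=\Theta_n+\rho\bar W_n$, where $\Theta_n=\sum_i\psi_i/(v\sqrt n)$. The pair $(\Theta_n,\bar W_n)$ converges under $P$ to independent $N(0,\sigma^2)$ and $N(0,1)$ variables. If $\rho=0$, take $\bar W_n$ to be an independent standard normal.

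Let $\theta=h/(\sigma^2v\sqrt n)$. For large $n$, define $P_{n,h}$ by multiplying the law of $X$ by $1+\theta(p-\alpha)$ and the conditional law of $Y(1)$ by $1+\theta(B-p)/e$. Leave the propensity, the conditional law of $Y(0)$ and the generator unchanged.

One observed unit has likelihood ratio $\{1+\theta(p-\alpha)\}\{1+\theta w(B-p)\}$. All terms are bounded, so Taylor expansion shows that the log likelihood ratio of the sample is
$$
h\Theta_n/\sigma^2-h^2/(2\sigma^2)+o_P(1). \tag{8}
$$
A pilot of $o(n)$ further units changes only the remainder.

Put $\chi=p-\alpha+(B-p)/e$. The miscoverage under $P_{n,h}$ is $L_\eta+\theta\,\mathbb E[\mathbf 1\{S>\eta\}\chi]+O(\theta^2)$. Moreover, $\mathbb E[B\chi]=\sigma^2v^2$ and $\mathbb E|\mathbf 1\{S>\eta\}-B|=|L_\eta-\alpha|$. In particular, the indicator $B$ defined under $P_{n,h}$ differs from the original one with probability $O(|\theta|)$, so $v(P_{n,h})\to v$. Hence, uniformly in $\eta$, the excess under $P_{n,h}$ is
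$$
\mathcal E_h(\eta)=(1+o(1))\,\mathcal E_0(\eta)-h+o(1), \tag{9}
$$
where $\mathcal E_0$ is the excess under $P$.

The same facts give $r_n\to\rho$ under $P_{n,h}$ for the fixed feature $g=p-\alpha$, uniformly over bounded $h$. With Theorem 4.1, this proves the attainment claimed after Theorem 4.2.

*Step 2: the limit experiment.* Every subsequence has a further subsequence along which, under $P$,
$$
(\Theta_n,\bar W_n,\mathcal E_0(\hat\eta))\Rightarrow(\Theta,W,V)\quad\text{in }\mathbb R^2\times[-\infty,\infty].
$$
Call the limit law $Q_0$. By (8), the alternatives are contiguous. Le Cam's third lemma [20, Theorem 6.6] states that the limit under a contiguous alternative is the null limit reweighted by the limiting likelihood ratio. The limit under $P_{n,h}$ is therefore
$$
dQ_h=\exp\{h\Theta/\sigma^2-h^2/(2\sigma^2)\}\,dQ_0 .
$$
Under $Q_h$, we have $\Theta\sim N(h,\sigma^2)$, and $W$ is an independent standard normal. The conditional law of $(W,V)$ given $\Theta$ does not depend on $h$.

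By (3), $\mathcal E_0(\hat\eta_0)$ converges jointly to $V_0=\Theta+\rho W+z$. A strictly larger excess implies a strictly larger threshold. Hence (2), (9) and the portmanteau inequality for open sets give, for a safe rule and every $h$,
$$
Q_h(V<h)\le\delta,\qquad Q_h(V>V_0)\le\gamma, \tag{10}
$$
and, along the subsequence,
$$
Q_h(V>h+t)\le\liminf_nP_{n,h}\big(\mathcal E_h(\hat\eta)>t\big). \tag{11}
$$

*Step 3: proof of (c).* Validity gives the first inequality in (10). The hypothesis at $P$ gives $V\le V_0$ almost surely under $Q_0$, and hence under every $Q_h$. Since $Q_h(V_0<h)=\delta$, we obtain $Q_h(V<h\le V_0)=0$.

The laws $Q_h$ are mutually absolutely continuous. Taking the union over rational $h$ shows that $V=V_0$ almost surely. This holds for every subsequential limit, which proves (c). It also proves (a) and (b) when $b=0$, so assume $b>0$ from now on.

*Step 4: proof of (b).* Fix $t>0$, and let $c'$ be the constant in (4) for the pair $(\delta+\gamma,0)$. Define
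$$
A=\{V_0<t\}\cup\{V<t\},\qquad A^*=\{V_0<t\}\cup\{\Theta+c'<t\}.
$$
By (10), $Q_t(A)\le\delta+\gamma=Q_t(A^*)$.

The ratio $\Lambda=dQ_0/dQ_t$ is decreasing in $\Theta$. Let $\lambda$ be its value at $\Theta=t-c'$. Then $(\mathbf 1_{A^*}-\mathbf 1_A)(\Lambda-\lambda)\ge0$ everywhere. Integrating under $Q_t$ gives $Q_0(A)\le Q_0(A^*)$, and therefore
$$
Q_0(V\ge t)\ge1-Q_0(A^*)=F_\rho^{\delta+\gamma,0}(t).
$$
Apply this at $t'\downarrow t$ and use (11) with $h=0$.

*Step 5: averaging over the location.* Fix $J$ and $t>0$. Choose the subsequence in Step 2 to attain
$$
\beta_J=\liminf_n\sup_{|h|\le J}P_{n,h}(\mathcal E_h(\hat\eta)>t).
$$
Draw $H$ uniformly from $[-J,J]$, and then draw $(\Theta,W,V)$ from $Q_H$. Put $\sigma Z=\Theta-H$ and $M=V-\Theta$.

The law of $(Z,\Theta)=(Z,H+\sigma Z)$ is within total variation $\epsilon=1/(2J)$ of the product law of $(Z,H)$. The pair $(W,M)$ is generated from $\Theta$ by a fixed kernel. Applying that kernel to the product law gives a new law in which $Z$ is independent of $(W,M)$ and both $Z$ and $W$ are standard normal. Under this law, (10) and (11) give
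$$
\Pr(\sigma Z+M<0)\le\delta+\epsilon,\qquad
\Pr(M>z+\rho W)\le\gamma+\epsilon,\qquad
\Pr(\sigma Z+M>t)\le\beta_J+\epsilon . \tag{12}
$$

*Step 6: proof of (a).* With $c=c(\rho)$, define
$$
f(m)=\Phi\Big(\frac{m-t}\sigma\Big)+\lambda\,\Phi\Big(-\frac m\sigma\Big),\qquad
\lambda=\frac{\phi((c-t)/\sigma)}{\phi(c/\sigma)} .
$$
The ratio $\phi((m-t)/\sigma)/\phi(m/\sigma)$ is strictly increasing in $m$. Thus $f$ strictly decreases up to $c$ and strictly increases afterwards. The function
$$
d(y)=f(\min\{c,z+\rho y\})-f(c)
$$
is therefore nonincreasing, with values in $[0,1+\lambda]$, and
$$
f(M)\ge f(c)+d(W)\,\mathbf 1\{M\le z+\rho W\}.
$$
Among events of a given probability, the integral of $d(W)$ is largest on a lower tail of $W$. The middle inequality in (12) consequently gives
$$
\mathbb Ef(M)\ge f(c)+\mathbb E[d(W)\mathbf 1\{W\ge\omega\}]-(1+\lambda)\epsilon
=\mathbb Ef(m_c(W))-(1+\lambda)\epsilon .
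$$
By the definition of $c$, we have $\mathbb Ef(m_c(W))=F_\rho^{\delta,\gamma}(t)+\lambda\delta$. The other two inequalities in (12) give $\mathbb Ef(M)\le\beta_J+\lambda\delta+(1+\lambda)\epsilon$. Hence
$$
\beta_J\ge F_\rho^{\delta,\gamma}(t)-(1+\lambda)/J .
$$
Letting $J\to\infty$ proves (a). ∎

### B.5 Proof of Theorem 4.3

Condition on the treated set. Let $q_u$ be the smallest $\eta$ with $L_\eta=u$. In this proof, put $B_i=\mathbf 1\{S_i>q_u\}$ for all $n$ units, observed or not. The event in (7) is $A=\{\hat\eta<q_u\le\hat\eta_0\}$.

For $y\in(0,1)$, define $P_y$ by multiplying the law of each unit by $y/u$ on $\{B=1\}$ and by $(1-y)/(1-u)$ on $\{B=0\}$. Keep the generator fixed. The given instance is $P_u$. Under $P_\alpha$, a threshold is in outage exactly when it is below $q_u$. Therefore
$$
P_\alpha(A)=P_\alpha(\hat\eta<q_u)-P_\alpha(\hat\eta_0<q_u)+P_\alpha(\hat\eta_0<q_u\le\hat\eta)\le b .
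$$
If $b=0$, absolute continuity finishes the proof. Otherwise, put $\ell=\log(1/b)$, $a=k/n_1$ and $D=n\,\mathrm{kl}(\alpha,a)$.

*A moment bound.* Let $0<y'\le y\le1/2$, and put $x=\operatorname{logit}y-\operatorname{logit}y'\ge0$ and $K(s)=\log\mathbb E_ye^{-s(B-y)}$. For a set $I$ of units, the likelihood ratio of $P_{y'}$ to $P_y$ is
$$
\Lambda_I=\exp\Big\{-x\sum_{i\in I}(B_i-y)-|I|K(x)\Big\},\qquad K(x)=\mathrm{kl}(y,y').
$$
For $s\ge0$, $K''(s)$ is the variance of a Bernoulli law whose mean is at most $1/2$ and decreases in $s$. Thus $K''$ is nonincreasing. Since $K(0)=K'(0)=0$, it follows that $K(\beta x)\le\beta^2K(x)$ for $\beta\ge1$. Hence
$$
\|\Lambda_I\|_{L^\beta(P_y)}=\exp\big\{|I|\big(K(\beta x)/\beta-K(x)\big)\big\}\le\exp\{|I|(\beta-1)K(x)\}. \tag{13}
$$

*From $\alpha$ down to $a$.* Take $y=\alpha$ and $y'\in[a,\alpha]$. Hölder's inequality and (13), applied to all units, give
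$$
P_{y'}(A)\le\exp\{-(1-1/\beta)\ell+(\beta-1)D\}.
$$
Taking the infimum over $\beta\ge1$ yields
$$
P_{y'}(A)\le\exp\{-(\sqrt\ell-\sqrt D)_+^2\}. \tag{14}
$$
The right side of (7) is the $\pi$-th power of the right side of (14). This settles the case $u\ge a$.

*From $a$ down to $u<a$.* Take $y=a$ and $y'=u$, and let $I_1$ and $I_0$ be the treated and control sets. On $A$, almost surely, $\sum_{i\in I_1}B_i\ge k=n_1a$. Thus $\Lambda_{I_1}\le e^{-n_1K(x)}$ on $A$.

Apply Hölder's inequality to the control factor with $\beta=1/(1-\pi)$. For this choice, $|I_0|(\beta-1)=n_1$, so (13) gives
$$
P_u(A)\le e^{-n_1K(x)}\,P_a(A)^\pi\,\|\Lambda_{I_0}\|_{L^\beta(P_a)}\le P_a(A)^\pi .
$$
Combining this with (14) at $y'=a$ proves (7). ∎

### B.6 Proof of Corollary 5.1

Put $\Delta(\delta,\gamma)=\mathbb E[(U_0)_+-(U^*)_+]$. By Theorems 4.1 and 4.2(b), the largest gain lies between $\Delta(\delta,\gamma)$ and $\Delta(\delta+\gamma,0)$. Both pairs have budget $b$, so it suffices to estimate $\Delta$ for an arbitrary division of $b$.

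The equation defining $c$ can be written as
$$
\Pr(U_1<0\le U_0)=\delta-\delta_0+\Pr(W<\omega,\ U_0<0\le U_1). \tag{15}
$$
The right side is at most $b$, and the left side is a positive nonincreasing function of $c$. Hence $c\to\infty$. Since also $\omega\to-\infty$ and $\rho>0$, the last probability is $\gamma(1-o(1))$. Both sides of (15) therefore equal $b(1-o(1))$.

Put $y=(c-z)/\rho$. Then
$$
\{-c-1<\sigma Z<-c,\ W>y+1/\rho\}\subseteq\{U_1<0\le U_0\}\subseteq\{\sigma Z<-c,\ W>y\}.
$$
Gaussian tail estimates give
$$
\log(1/b)\sim\frac{c^2}{2\sigma^2}+\frac{y^2}2\sim\frac{y^2}{2\sigma^2},
$$
and so $\mathbb E(W-y)_+=b^{\sigma^2+o(1)}$.

For small $b$, we have $c>0$ and $\omega<y$. The difference $(U_0)_+-(U^*)_+$ then behaves as follows.

- On $\{W>y\}$, it lies between $\rho(W-y)\mathbf 1\{Z>0\}$ and $\rho(W-y)$. This region contributes $b^{\sigma^2+o(1)}$.
- On $\{\omega\le W\le y\}$, it is zero.
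- On $\{W<\omega\}$, its absolute value is at most $y-W$. This region contributes at most $\gamma y+\phi(\omega)\le b^{1+o(1)}$ in absolute value.

Since $\sigma^2=1-\rho^2<1$, the first region dominates. ∎

### B.7 Proof of Corollary 5.2

(a) If $\gamma\ge\gamma_{\rm eff}$, then $z+\rho W\ge\sigma z$ whenever $W\ge\omega$. The choice $c=\sigma z$ therefore gives $U^*=\sigma(Z+z)$, whose outage probability is $\delta$.

If $\gamma<\gamma_{\rm eff}$, then $m_c(W)$ is not almost surely equal to $\sigma z$. Indeed, $m_c(W)$ exceeds $z+\rho W$ with probability at most $\gamma$, whereas $\sigma z$ does so with probability $\gamma_{\rm eff}$. Take the function $f$ of Step 6 with $\sigma z$ in place of $c$. Its minimizer is unique, so $\mathbb Ef(m_c(W))>f(\sigma z)$. Subtracting $\lambda\delta$ from both sides gives the strict inequality between the tails.

(b) Here $z\to\infty$ and $\omega/z\to-\sqrt a$. Put $\Pi=\Pr(W<\omega,U_0<0)$. The Gaussian large-deviation estimate for an intersection of two half-planes gives $\log\Pi\sim-Iz^2/2$, where
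$$
I=\min\{x^2+y^2:\ y\ge\sqrt a,\ \sigma x+\rho y\ge1\}=\bar a+(1-\rho\sqrt{\bar a})_+^2/\sigma^2 .
$$

We have $\{U^*<0\}=\{U_1<0\}\cup\{W\ge\omega,U_0<0\}$ and $\Pr(U^*<0)=\Pr(U_0<0)$. It follows that
$$
\Pr(U_1<0\le U_0)\le\Pi\le\Pr(U_1<0).
$$
The right inequality gives $\limsup c/z\le\sigma\sqrt I$.

Suppose that $c\le xz$ along a subsequence, for some $x\in(0,1)$. The event on the left then contains $\{-z\le\sigma Z<-xz,\ W\ge0\}$, whose log probability is asymptotic to $-x^2z^2/(2\sigma^2)$. This forces $x\ge\sigma\sqrt I$.

Thus $c/z$ is bounded and $\min\{1,c/z\}\to\min\{1,\sigma\sqrt I\}$. Since $\Pr(W<\omega)\to0$, we conclude that $U^*/z\to\min\{1,\sigma\sqrt I\}$ and $U_0/z\to1$ in $L^1$, which proves the claim. ∎
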